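# How Many Backup Workers Does Decentralized Training Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In consensus-based training with $b$ backup workers, a worker starts its next iteration once it and all but $b$ of its neighbors have finished the current one. We ask when this local rule keeps the time per iteration bounded as the network grows. On a $d$-dimensional torus with i.i.d. computation times, waiting for every neighbor is known to require about $d+1$ finite moments. We prove that for $1\le b<d$ the time per iteration stays bounded if and only if some moment of order greater than one is finite. For $b\ge d$, it stays bounded if and only if the mean is finite. The main tool is a general bound: on a graph of growth dimension $D$, any moment of order greater than $1+D/\gamma$ suffices, where $\gamma$ is the number of stragglers needed to start an unbounded cascade of waiting. On random regular graphs, one backup worker replaces an exponential moment by a finite mean, even for arbitrarily dependent computation times. For i.i.d. data, strongly convex losses and a large enough constant degree, this gives a linear speedup in wall-clock time.

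## 1 Introduction

Consensus-based stochastic gradient descent (SGD) replaces a central server by averaging between neighbors [3]. Although synchronization is then local, its cost need not be. A slow worker holds up its neighbors, which hold up theirs. A large network almost always contains a very slow worker, so the time per iteration can diverge with the number of workers even when degrees are bounded.

**Backup Workers.** A natural remedy is to let each worker leave behind its $b$ slowest neighbors, whose identities change from one iteration to the next [1, 2]. Xiong, Yan, Singh and Li [1] asked whether this really protects the network from stragglers, and whether the gain outweighs the loss of information. They showed that an iteration with backup workers is no longer, in expectation, than one without. That comparison does not say how the time scales with the network, and their implementation ends each iteration with a network-wide command. We study the purely local rule, with no coordinator and no clock.

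**Main Contribution.** Call a family of networks *scalable* if its time per iteration is bounded independently of its size.

First, we prove a scalability bound for graphs of polynomial growth (Theorem 1). If it takes $\gamma$ simultaneous stragglers to start an unbounded cascade, the moment threshold $1+D$ of full synchronization improves to $1+D/\gamma$.

Second, we prove converses and obtain a three-way classification of lattice networks (Theorem 4). On the standard $d$-dimensional torus, with computation times distributed as $\tau$, it reads as follows.

| Backup workers | Scalability |
|---|---|
| $b=0$ | threshold at $d+1$ moments (known [10]) |
| $1\le b<d$ | if and only if $\mathbb E\tau^{1+\varepsilon}<\infty$ for some $\varepsilon>0$ |
| $b\ge d$ | if and only if $\mathbb E\tau<\infty$ |

Thus the first backup worker removes the dimension from the moment condition. Further ones do not enlarge the class of admissible distributions until $b=d$.

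Third, we find the exact worst-case slowdown on every graph under arbitrary computation times (Theorem 2). On good expanders we also show that the dropped links cost only a constant factor in the leading error term of SGD (Theorem 3).

**Related Work.** Luo et al. [2] introduced decentralized backup workers and evaluated them experimentally. The convergence analyses in [1, 4, 5] assume that the whole network connects or mixes within a bounded window. Backup workers with a central server are studied in [6, 7]. Fixed deadlines [8] are a different remedy, which needs a tuned time scale and interruptible computations.

The closest work concerns $b=0$. Neglia et al. [9] study how topology affects training throughput. Zeng, Tan and Xia [10] relate the scalability of heavy-tailed fork-join networks to their dimension and obtain the threshold $d+1$ on lattices. For $b=0$, completion times are last-passage times, whose linear growth is studied in [11, 12] and characterized on $\mathbb Z^d$ in [13]. For $b\ge1$ they are values of a two-player game, akin to the percolation games of [14], and last-passage bounds do not detect the backup workers. We know of no earlier scalability criterion in this case.

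Several ingredients come from elsewhere. The nucleation number $\gamma$ is from threshold growth [15], and our three regimes parallel the universality classes of bootstrap percolation [16]. Our lower bound adapts Schonmann's induction on dimension [17]. Our upper bound uses coarse-graining of paths as in [11] and a hierarchy of sparse faults in the spirit of Gács [18]. Contagious sets in expanders are studied in [19]. Theorem 3 combines expander pruning [20] with a linearization familiar from local SGD [21].

**Notation.** The network is a finite simple graph $G=(V,E)$ with $N=|V|$. The ball of radius $R$ around $v$ is $B(v,R)$, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive constants that may change from line to line.

## 2 Background and Problem Formulation

### 2.1 Consensus-based Optimization

In iteration $k$, worker $v$ takes a stochastic gradient step and then averages:
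$$
\tilde{\mathbf w}_v(k)=\mathbf w_v(k-1)-\eta_k\,\mathbf g_v(k),\qquad 
\mathbf w_v(k)=\sum_u P_{uv}(k)\,\tilde{\mathbf w}_u(k). \tag{1}
$$
We call the pair $(v,k)$ a *job*. It takes time $\tau_v(k)\ge0$ and runs to completion. As in [1], communication time is neglected.

### 2.2 Local Backup Workers

Let $T_v(k)$ be the time at which $v$ finishes its $k$-th job, and $S_v(k)$ the time at which it leaves iteration $k$. Then $S_v(0)=0$ and
$$
\begin{aligned}
T_v(k)&=S_v(k-1)+\tau_v(k),\\
S_v(k)&=\max\big\{T_v(k),\ (b+1)\text{-th largest of } (T_u(k))_{u\sim v}\big\}.
\end{aligned}\tag{2}
$$
The second entry is omitted if $v$ has at most $b$ neighbors.

The recursion commutes with adding a constant to all initial values. It is nondecreasing in the initial values, the computation times and the edge set, and nonincreasing in $b$. Our upper bounds on time therefore also cover any policy that sometimes uses more backup workers or abandons jobs.

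The *time per iteration* is
$$
\Lambda(G)=\limsup_{K\to\infty}\frac1{NK}\sum_v\mathbb E S_v(K).
$$
A family $(G_n)$ is *scalable* if $\sup_n\Lambda(G_n)<\infty$.

A link $uv$ is *used* in iteration $k$ if the intervals $[T_u(k),S_u(k)]$ and $[T_v(k),S_v(k)]$ intersect. Both endpoints know this before they leave the iteration. Each worker leaves at most $b$ neighbors behind, so at most $bN$ links are unused. On a $\Delta$-regular graph we set $P(k)=I-\mathcal L_k/(2\Delta)$, where $\mathcal L_k$ is the Laplacian of the used links. This matrix is symmetric and doubly stochastic, with eigenvalues in $[0,1]$.

For $A\subseteq V$, define
$$
\Phi(A)=A\cup\{v: v\text{ has at least } b+1\text{ neighbors in }A\},\qquad [A]=\bigcup_{r\ge0}\Phi^r(A).
$$
The map $\Phi$ is one step of $(b+1)$-neighbor bootstrap percolation. We call $[A]$ the *closure* of $A$, and call $A$ *closed* if $\Phi(A)=A$. By (2),
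$$
\{v:S_v(k)>t\}=\Phi\big(\{v:T_v(k)>t\}\big), \tag{3}
$$
and the same holds with $\ge$ in place of $>$. So $[A]$ is the set of workers that eventually stop if the workers in $A$ stop.

## 3 Convergence Analysis

Complete proofs are in Appendix A.

### 3.1 Assumptions

Each theorem states which assumptions it uses.

**Assumption 1 (Polynomial Growth).** There are $c_0,D\ge1$ such that $|B(v,R)|\le c_0R^D$ for all $v$ and all $R\ge1$.

**Assumption 2 (Containment).** There are integers $\gamma,\rho\ge1$ such that $|[A]|\le\rho$ whenever $|A|<\gamma$.

**Assumption 3 (Independent Times).** The times $\tau_v(k)$ are independent, and $\mathbb P(\tau_v(k)>t)\le(t_0/t)^\alpha$ for all $v,k$ and $t>0$.

**Assumption 4 (Loss and Gradients).** All workers start at $\mathbf w_0$ and sample the same loss $F$, with minimizer $\mathbf w^*$. Its Hessian is $Q$-Lipschitz and satisfies $\mu I\preceq\nabla^2F\preceq\kappa\mu I$, with $\mu>0$. Given all computation times and all earlier iterations, the errors $\xi_v(k)=\mathbf g_v(k)-\nabla F(\mathbf w_v(k-1))$ are independent across workers, have mean zero, and have second moment at most $\sigma^2$.

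Assumption 2 always holds with $\gamma=b+1$, because sets of at most $b$ workers are closed. On standard tori with $b=1$, it holds for every $\gamma$, with $\rho$ independent of $N$.

### 3.2 Main Results

#### 3.2.1 Wall-Clock Time

**Theorem 1.** *Under Assumptions 1–3, if $\alpha>1+D/\gamma$, then*
$$
\mathbb E S_v(K)\le C\,t_0K\qquad\text{for every worker } v \text{ and every } K\ge1,
$$
*where $C$ depends only on $c_0,D,\gamma,\rho,\alpha$.*

*Proof Sketch.* Tracing a delay backward through (2) produces a path of jobs, and at each step we may forbid $b$ neighbors. We sort long jobs into scales and keep the path from entering the closures of the sparse ones. These closures are nested, so the same $b$ exclusions serve all scales at once. The remaining long jobs occur in groups of at least $\gamma$. The difficulty is that a few very long jobs persist and can form such groups with many shorter ones. A recursion across scales shows that, on average over time, only a bounded number of very long jobs lie near any path. See Appendix A.1. $\square$

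**Remark 1.** With $\gamma=b+1$, any $\alpha>1+D/(b+1)$ suffices on every graph of growth dimension $D$. Corollary 3 shows that this threshold is attained for every $b$ when $D=1$.

The next result needs no probabilistic assumption. Define $\chi=\max_{A\ne\emptyset}|[A]|/|A|$.

**Theorem 2.** *For every graph, every $b$ and all nonnegative computation times,*
$$
\sum_vS_v(K)\le\chi\sum_v\sum_{k\le K}\tau_v(k).
$$
*For $K\ge N$, the constant $\chi$ is optimal on every graph.*

*Proof Sketch.* At any instant, every unfinished worker lies in the closure of the workers that are computing. See Appendix A.2. $\square$

**Corollary 1.** *Fix $\Delta\ge3$. With probability tending to one as $N\to\infty$, a uniformly random $\Delta$-regular graph has both of the following properties.*

1. *If $b\ge1$ and $\mathbb E\tau_v(k)\le\bar\tau$ for all $v,k$, then $N^{-1}\sum_v\mathbb ES_v(K)\le C(\Delta)\,\bar\tau K$ for all $K$, whatever the dependence between the times.*
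2. *If $b=0$ and the times are i.i.d., then $\Lambda(G)\ge c(\Delta)\,\mathbb E[\max_v\tau_v(1)]/\log N$.*

*In particular, scalability on these graphs with $b=0$ requires a finite exponential moment.*

#### 3.2.2 Number of Iterations

A graph has *edge expansion* at least $\varphi$ if at least $\varphi|A|$ edges leave every set $A$ containing at most half its vertices.

**Theorem 3.** *Let $b\ge1$, and let $G$ be $\Delta$-regular with edge expansion at least $\varphi\ge15b$. Under Assumption 4, run (1) with $\eta_k=1/(\mu(k+\kappa))$. There are sets $U_k\subseteq V$, determined by the computation times, such that $|U_k|\ge(1-3b/\varphi)N$ and*
$$
\frac1K\sum_{k=K+1}^{2K}\mathbb E\Big[\frac1{|U_k|}\sum_{v\in U_k}\|\mathbf w_v(k)-\mathbf w^*\|\Big]
\le\frac{\sqrt5}{2}\,\frac{\sigma}{\mu\sqrt{NK}}+C\,\frac{\log(2K)}K .
$$
*The constant $C$ depends only on $\Delta/\varphi,\mu,\kappa,Q,\sigma$ and $\|\mathbf w_0-\mathbf w^*\|$.*

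*Proof Sketch.* In each iteration, the used links contain an expander on most workers. Disagreement within it is of lower order, and its mean has variance of order $1/(Nk)$. See Appendix A.3. $\square$

**Corollary 2.** *Fix $\Delta\ge50$ and $b=1$. With probability tending to one, a random $\Delta$-regular graph has the following property. Under Assumption 4, for $0<\varepsilon\le1/2$, the error in Theorem 3 is at most $\varepsilon$ for some*
$$
K=O\Big(\frac{\sigma^2}{\mu^2N\varepsilon^2}+\frac{\log(1/\varepsilon)}{\varepsilon}\Big).
$$
*If $\mathbb E\tau_v(k)\le\bar\tau$ for all $v,k$, these $2K$ iterations take expected time $O(\bar\tau K)$, averaged over workers. The constants do not depend on $N$.*

**Remark 2.** This linear speedup concerns the workers' own iterates. It needs neither a final global average nor a bounded connectivity time. In this setting, the time saved by one backup worker outweighs the information lost.

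## 4 Backup Worker Selection

We now determine how many backup workers a lattice network needs. Let $u_1,\dots,u_q$ generate $\mathbb Z^d$, with the $2q$ vectors $\pm u_i$ distinct. Let $\mathbb L$ be the graph on $\mathbb Z^d$ that joins $v$ to each $v\pm u_i$. Let $G_n$ be its quotient by $n\mathbb Z^d$, for $n$ large enough that the degree is $2q$.

The *nucleation number* $\gamma$ is the least size of a finite set whose closure in $\mathbb L$ is infinite. We put $\gamma=\infty$ if there is no such set. In this section the times are i.i.d. copies of $\tau$, and
$$
\alpha^*=\sup\{\alpha\ge0:\mathbb E\tau^\alpha<\infty\}.
$$

**Theorem 4.**

**(a)** *If $b\ge q$, then $(G_n)$ is scalable if and only if $\mathbb E\tau<\infty$.*

**(b)** *If $b<q$ and $\gamma=\infty$, then $(G_n)$ is scalable if and only if $\alpha^*>1$.*

**(c)** *If $\gamma<\infty$, then $(G_n)$ is scalable when $\alpha^*>1+d/\gamma$, and is not scalable when $\alpha^*<1+1/\gamma$. If some set of size $\gamma$ has closure $\mathbb Z^d$, then it is not scalable whenever $\alpha^*<1+d/\gamma$.*

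*Proof Sketch.* Sufficiency in (b) and (c) follows from Theorem 1. Necessity in (b) is less expected, since no finite group of stragglers can stop the network. However, the workers beside a stalled group have spent one backup on it. They behave like a lower-dimensional system with one backup fewer, which by induction can be arbitrarily slow. They then use up a backup of the next layer, and the slowdown spreads. See Appendix A.4. $\square$

We say that the *threshold* is $a$ if the family is scalable for $\alpha^*>a$ and not scalable for $\alpha^*<a$.

**Corollary 3.**

1. *The standard torus obeys the table in Section 1.*
2. *On a ring with $q$ neighbors on each side and $b<q$, the threshold is $1+1/(b+1)$.*
3. *On the planar torus with eight neighbors, the thresholds for $b=0,1,2,3$ are $3,\ 2,\ 5/3,\ 1$. For $b\ge4$, a finite mean is necessary and sufficient.*

**Remark 3.** Adding links at fixed $b$ can destroy scalability. With $b=1$ and $\alpha^*=3/2$, the planar torus is scalable with four neighbors and is not scalable with eight.

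## 5 Conclusions

The benefit of backup workers is governed by how many stragglers it takes to start a cascade. On standard tori, one backup worker handles every distribution with a moment of order greater than one. On random regular graphs it handles every distribution with a finite mean.

Theorem 4(c) leaves open the boundary value of $\alpha^*$. It also leaves a gap when $d\ge2$ and no set of size $\gamma$ fills the lattice. Our lower bounds assume that jobs are not abandoned. Finally, while the timing results do not depend on the learning problem, our iteration bound covers only i.i.d. data on expanders.

## A Proofs of Main Results

Lemmas 1–3, used below, are proved in Appendix A.6.

### A.1 Proof of Theorem 1

Rescale so that $t_0=1$. By truncation and monotone convergence, we may assume that the times are bounded. No constant below depends on that bound.

Fix $v$ and $K$. Relabel the jobs by $k\mapsto K+1-k$, so that the index runs backward from the last iteration. A *path* is a sequence $x_0=v,x_1,\dots,x_K$ in which consecutive vertices are equal or adjacent. It *visits* the jobs $(x_k,k)$ for $1\le k\le K$.

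Its *$h$-skeleton* is the list of positions $x_{ih}$ with $0\le ih<K$. There are at most $(c_0h^D)^{K/h}$ such skeletons.

**Scales.** Choose $\theta>0$ so small that
$$
\beta:=\alpha(1+2\theta)^{-2}-1>D/\gamma .
$$
Put $\delta=\min\{1,\beta/(2D)\}$ and $R_0=\gamma(2\rho+2)$. Let $L_j=2^{a_j}$, where $a_{j+1}=\lceil(1+\theta)a_j\rceil$ and the integer $a_0\ge1/\theta$ is large enough that $L_0^\delta\ge R_0$. Then $L_0\ge4$ and
$$
L_j^{1+\theta}\le L_{j+1}\le L_j^{1+2\theta}.
$$
Put $\ell_j=L_j^\delta$. Fix an integer $M$ with $\delta(1+\theta)^M\ge3$, so that $\ell_{j+M}\ge3L_j^2$.

For $j\ge2$, a job has *class* $j$ if its duration lies in $(L_{j-2},L_{j-1}]$. Only finitely many classes can occur. A given job has class at least $j$ with probability at most $L_{j-2}^{-\alpha}\le L_j^{-1-\beta}$.

Divide $\{1,\dots,K\}$ into consecutive *$j$-blocks* of length $L_j$, the last possibly shorter. These partitions are nested. A job of class $j$ is *live* at every index in its own $j$-block.

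Fix $k$ and $U\subseteq V$. The number of jobs on $U$ that have class at least $j$ and are live at $k$ is a sum of independent indicators. Its mean is at most $|U|\sum_{i\ge j}L_i^{-\beta}\le C|U|L_j^{-\beta}$. Hence
$$
\mathbb P(\text{there are at least } m \text{ such jobs})\le\big(C|U|L_j^{-\beta}\big)^m. \tag{4}
$$

A class-$j$ job $(y,k)$ is *sparse* if $B(y,R_0)$ carries fewer than $\gamma$ jobs of class at least $j$ that are live at $k$, counting the job itself. Otherwise it is *dense*. Let $X_j$ be the largest number of dense class-$j$ jobs visited by any path.

**Step 1: Avoiding the sparse jobs.** We prove the deterministic bound
$$
S_v(K)\le L_0K+\sum_{y\in B(v,\rho)}\sum_{k\le K}\tau_y(k)+\sum_{j\ge2}L_{j-1}\Big(\frac{\gamma K}{L_j}+X_j\Big). \tag{5}
$$

Consider the sparse jobs of class at least $j$ that are live at $k$. Let $\mathcal C_j(k)$ be the closure of the set of their workers. This set is constant on each $j$-block, and $\mathcal C_{j+1}(k)\subseteq\mathcal C_j(k)$.

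Join two of these jobs if their workers are within distance $2\rho+2$. Every resulting cluster has fewer than $\gamma$ jobs. Otherwise some $\gamma$ of them would lie within distance $R_0$ of one another, and one of lowest class among them would be dense.

By Assumption 2, the closure of a cluster has at most $\rho$ vertices, so it lies within distance $\rho$ of the cluster. Call this closure an *island*. Distinct islands are at distance at least $3$, so no vertex is adjacent to two of them. Their union is therefore closed and equals $\mathcal C_j(k)$.

Now trace $S_v(K)$ backward through (2). The departure time of a worker is either its own finishing time, or is at most the finishing times of $b+1$ of its neighbors. We may therefore forbid any $b$ neighbors at each step and still obtain a path with
$$
S_v(K)\le\sum_{k\le K}\tau_{x_k}(k).
$$
At step $k$, take the least $j\ge2$ with $x_{k-1}\notin\mathcal C_j(k)$, and forbid the neighbors of $x_{k-1}$ in $\mathcal C_j(k)$. There are at most $b$ of them because this set is closed. By nesting, for every $j$,
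$$
x_{k-1}\notin\mathcal C_j(k)\ \Longrightarrow\ x_k\notin\mathcal C_j(k).
$$

Within a $j$-block, the path thus lies in $\mathcal C_j$ only for an initial segment, during which it stays in one island. It visits fewer than $\gamma$ sparse class-$j$ jobs in that block. In the first $j$-block, any such segment starts from $v$, so these jobs lie in $B(v,\rho)$. There are at most $K/L_j$ further blocks. Jobs without a class contribute at most $L_0K$. This proves (5).

The means of the times are bounded, and $\sum_jL_{j-1}/L_j<\infty$. It remains to prove
$$
\mathbb EX_j\le CK/L_j\qquad\text{for all } j\ge2. \tag{6}
$$

**Step 2: Groups of comparable scales.** Fix $j$. Call a worker $z$ *crowded* at $k$ if $B(z,R_0)$ carries at least $\gamma$ jobs that are live at $k$ and have classes in $[j,j+M)$. Among the class-$j$ jobs live at $k$, let

- $n_j(y,k)$ count those in $B(y,\ell_j)$;
- $W_j(y,k)$ count those on crowded workers in $B(y,L_j)$.

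Call $(y,k)$ *$j$-bad* if $n_j(y,k)>s$ or $W_j(y,k)>s^2$, where the integer $s$ is chosen below.

Suppose $W_j(y,k)>s^2$. Take a maximal set of crowded workers in $B(y,L_j)$ at mutual distances greater than $2R_0$. Either it has at least $s$ members, or the ball of radius $2R_0$ around one member carries more than $s$ live class-$j$ jobs. Workers at mutual distances greater than $2R_0$ are crowded independently. So (4) and $\ell_j^D\le L_j^{\beta/2}$ give
$$
\mathbb P\big((y,k)\text{ is } j\text{-bad}\big)\le\big(CL_j^{-\beta/2}\big)^s+\big(CL_j^{D-\beta\gamma}\big)^s+c_0L_j^D\big(CL_j^{-\beta}\big)^s .
$$
Put $h=L_{j+M}^{\lceil D\rceil+4}$, which is at most a fixed power of $L_j$. Since $\beta\gamma>D$, we can fix $s$, independently of $j$, so that this probability is at most $Ch^{-D-1}$.

Let $Y_j$ be the largest number of $j$-bad pairs visited by any path. Fix an $h$-skeleton. Its *tube* consists of the pairs $(y,k)$ with $ih<k\le\min\{(i+1)h,K\}$ and $y\in B(x_{ih},h)$ for some $i$. The tube has at most $c_0h^DK$ elements and contains every job visited by a path with this skeleton.

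Whether $(y,k)$ is $j$-bad depends only on the jobs in the $(j+M)$-block containing $k$. The number of $(j+M)$-blocks in which the tube contains a bad pair is therefore a sum of independent indicators, with mean at most $CK/h$. Applying Lemma 1 over all skeletons gives
$$
\mathbb EY_j\le L_{j+M}\Big(\frac Kh\log(c_0h^D)+\frac{CK}h\Big)\le CKL_j^{-D-2}. \tag{7}
$$

**Step 3: Groups of distant scales.** Define
$$
Z_j=\max_{\text{paths}}\ \sum_{k\le K}\#\{\text{jobs of class}\ge j\text{ in }B(x_k,\ell_j)\text{ that are live at }k\}.
$$
Say that a path *marks* a class-$j$ job if, for some $k$, this job and some job of class at least $j+M$ are both live at $k$ and both lie in $B(x_k,\ell_j)$. Let $V_j$ be the largest number of class-$j$ jobs marked by any path. We bound each of these two sequences in terms of the other.

Condition on which jobs have class at least $j+M$, and on their classes. This determines $Z_{j+M}$. The other jobs remain independent, and each has class $j$ with probability at most $2L_j^{-1-\beta}$.

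Now take $h=L_j^2$. It divides $L_{j+M}$, since both are powers of two and $h\le L_{j+M}$. Fix the $h$-skeleton of some path. For the interval $I=\{k\le K: ih<k\le(i+1)h\}$, let $F_I$ be the set of jobs of class at least $j+M$ that are live during $I$ and lie in $B(x_{ih},h+\ell_j)$. For every $k\in I$, these jobs are live at $k$ and lie within distance $2h+\ell_j\le\ell_{j+M}$ of $x_k$. Hence
$$
\sum_I|I|\,|F_I|\le Z_{j+M}.
$$

Suppose a path with this skeleton marks a class-$j$ job at some $k\in I$. That job has its own index in $I$ and lies within distance $2\ell_j$ of a job in $F_I$. So all marked jobs belong to a set that is determined by the skeleton and the conditioning, and has size at most $c_0(2\ell_j)^DZ_{j+M}$. Lemma 1, applied conditionally over all skeletons, yields
$$
L_j\,\mathbb EV_j\le CK\frac{\log L_j}{L_j}+CL_j^{-\beta/2}\,\mathbb EZ_{j+M}. \tag{8}
$$

In the other direction, we claim that
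$$
Z_j\le MsK+\sum_{i\ge j}\big(c_0L_i^{D+1}Y_i+L_iV_i\big). \tag{9}
$$
Fix a path and an index $k$ at which the sum defining $Z_j$ counts some job. Let $i^*$ be the highest class counted at $k$.

Each class $i\ge j$ with $i^*-M<i\le i^*$ contributes at most $n_i(x_k,k)$, because $\ell_j\le\ell_i$. This number is at most $s$ unless $(x_k,k)$ is $i$-bad, and it never exceeds $c_0L_i^{D+1}$.

Each counted job of class $i\le i^*-M$ is marked by the path, and is live at no more than $L_i$ indices. Summing over $k$ proves (9).

Put $z_j=\mathbb EZ_j/K$ and $\epsilon_i=CL_i^{-\beta/2}$. By (7)–(9),
$$
z_j\le\bar z_j:=C+\sum_{i\ge j}\epsilon_iz_{i+M}.
$$
The sequence $\bar z_j$ is nonincreasing. It equals $C$ for large $j$, since only finitely many classes occur. Moreover,
$$
\bar z_j=\bar z_{j+1}+\epsilon_jz_{j+M}\le(1+\epsilon_j)\,\bar z_{j+1}.
$$
Hence $z_j\le C\prod_i(1+\epsilon_i)\le C$ for all $j$. Substituting into (8) gives
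$$
\mathbb EV_j\le CK/L_j. \tag{10}
$$

**Step 4: Counting the dense jobs.** Suppose first that $L_j\le K$. Since $R_0\le\ell_j$, every dense class-$j$ job visited by a path is either marked by it or lies on a crowded worker.

Consider a $j$-block containing an index $k$ for which $(x_k,k)$ is not $j$-bad. Throughout this block the path stays in $B(x_k,L_j)$, and the set of crowded workers does not change. The path therefore visits at most $s^2$ class-$j$ jobs on crowded workers in this block. In any other block, every visited pair is bad. Thus
$$
X_j\le V_j+2s^2K/L_j+Y_j,
$$
and (6) follows from (7) and (10).

If $L_j>K$, count all dense class-$j$ jobs on $B(v,K)$. Each needs $\gamma-1$ other live jobs nearby, and these are independent of the job itself. By (4),
$$
\mathbb EX_j\le c_0K^{D+1}L_j^{-1-\beta}\big(CL_j^{-\beta}\big)^{\gamma-1}\le CKL_j^{D-\beta\gamma-1}\le CK/L_j .
$$
This proves (6), and hence the theorem. $\blacksquare$

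### A.2 Proof of Theorem 2

For $t\ge0$, let $A_t$ be the set of workers $v$ with $S_v(k-1)\le t<T_v(k)$ for some $k\le K$. For every $k\le K$,
$$
\{v:T_v(k)>t\}\subseteq\{v:S_v(k-1)>t\}\cup A_t .
$$
By (3) and induction on $k$, we have $\{v:S_v(K)>t\}\subseteq[A_t]$. Therefore
$$
\sum_vS_v(K)\le\int_0^\infty|[A_t]|\,dt\le\chi\int_0^\infty|A_t|\,dt=\chi\sum_v\sum_{k\le K}\tau_v(k).
$$

For optimality, take a set $A$ attaining $\chi$. Let $\tau_v(1)=1$ for $v\in A$, and let all other times be zero. For $K\ge N$, equation (3) gives $S_v(K)\ge1$ throughout $[A]$, so equality holds. $\blacksquare$

### A.3 Proof of Theorem 3

Condition on all computation times, so that the matrices $P(k)$ are deterministic.

**The sets $U_k$.** Fix $k$ and start from $U=V$. As long as some nonempty $X\subseteq U$ with $|X|\le|U|/2$ has fewer than $\varphi|X|/3$ used links to $U\setminus X$, remove $X$ from $U$. Let $Y=V\setminus U$. At every stage, at most $\varphi|Y|/3$ used links leave $Y$.

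We show by induction that $|Y|\le3bN/\varphi$, which is at most $N/5$. If this holds before a removal, then $|Y|\le3N/5$ after it, so $\min\{|Y|,N-|Y|\}\ge2|Y|/3$. Expansion of $G$ gives
$$
2\varphi|Y|/3\le\varphi|Y|/3+bN,
$$
which is the claim.

Let $U_k$ be the final set. Its used links form a graph of edge expansion at least $\varphi/3$. Cheeger's inequality [24] states that a graph with edge expansion $\phi$ and degrees at most $\Delta$ has second Laplacian eigenvalue at least $\phi^2/(2\Delta)$. So any vectors $e_v$, with mean $m$ over $U_k$, satisfy
$$
\sum_{v\in U_k}\|e_v-m\|^2\le36(\Delta/\varphi)^2\,\langle e,(I-P(k))e\rangle. \tag{11}
$$

**Disagreement.** Put $e_v(k)=\mathbf w_v(k)-\mathbf w^*$ and $R=\|\mathbf w_0-\mathbf w^*\|$. Define
$$
a_k=\frac1N\sum_v\mathbb E\|e_v(k)\|^2,\qquad d_k=\frac1N\,\mathbb E\langle e(k),(I-P(k))e(k)\rangle .
$$
An exact gradient step contracts the distance to $\mathbf w^*$ by the factor $1-\eta_k\mu$. Every eigenvalue $p$ of $P(k)$ satisfies $p^2+p^2(1-p)\le1$. Hence
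$$
a_k+d_k\le(1-\eta_k\mu)^2a_{k-1}+\eta_k^2\sigma^2 .
$$
Multiplying by $(k+\kappa)^2$ and summing gives
$$
(k+\kappa)^2a_k+\sum_{s\le k}(s+\kappa)^2d_s\le\kappa^2R^2+k\sigma^2/\mu^2 .
$$
Thus $a_k\le C/(k+1)$ and $K^{-1}\sum_{k=K+1}^{2K}d_k\le C/K^2$.

Let $m_k$ be the mean of $e_v(k)$ over $U_k$. By (11) and the Cauchy–Schwarz inequality,
$$
\frac1K\sum_{k=K+1}^{2K}\frac1{|U_k|}\sum_{v\in U_k}\mathbb E\|e_v(k)-m_k\|\le\frac CK. \tag{12}
$$

**The mean.** Let $H=\nabla^2F(\mathbf w^*)$, and write
$$
\nabla F(\mathbf w_v(s-1))=He_v(s-1)+r_v(s),\qquad\|r_v(s)\|\le Q\|e_v(s-1)\|^2 .
$$
Put $\Pi_s=\prod_{i=s+1}^k(I-\eta_iH)$, so that $\|\Pi_s\|\le(s+\kappa)/(k+\kappa)$. Let $\pi$ be the uniform distribution on $U_k$, and let $\pi^s=P(s)\cdots P(k)\pi$. By double stochasticity, $\pi^s$ is a probability vector with entries at most $5/(4N)$. Unrolling (1) gives
$$
m_k=\Pi_0(\mathbf w_0-\mathbf w^*)-\sum_{s\le k}\eta_s\Pi_s\sum_v\pi_v^s\big(r_v(s)+\xi_v(s)\big).
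$$
We have $\|\eta_s\Pi_s\|\le1/(\mu k)$, and the noise terms are orthogonal in $L^2$. Therefore
$$
\mathbb E\|m_k\|\le\frac{\kappa R}k+\frac{5Q}{4\mu k}\sum_{s\le k}a_{s-1}+\frac{\sigma}{\mu k}\sqrt{\frac{5k}{4N}} .
$$
The first two terms are at most $C\log(2k)/k$. Combining this with (12) proves the theorem. $\blacksquare$

### A.4 Proof of Theorem 4

**Part (a).** Necessity follows from $S_v(K)\ge\sum_{k\le K}\tau_v(k)$.

For sufficiency, let $A=\{v+\sum_i\epsilon_iu_i:\epsilon\in\{0,1\}^q\}$ in $G_n$. For each $x\in A$ and each $i$, one of $x\pm u_i$ belongs to $A$. So $x$ has at most $q\le b$ neighbors outside $A$, and (2) gives
$$
\max_{x\in A}S_x(k)\le\max_{x\in A}S_x(k-1)+\sum_{x\in A}\tau_x(k).
$$
Thus $\Lambda(G_n)\le2^q\,\mathbb E\tau$.

**Sufficiency in (b) and (c).** Assumption 1 holds with $D=d$, uniformly in $n$. By Lemma 3, Assumption 2 holds uniformly in $n$ for every positive integer $\gamma'\le\gamma$. Markov's inequality gives Assumption 3 for every $0<\alpha<\alpha^*$. In both cases we can choose $\gamma'$ and $\alpha$ with $1+d/\gamma'<\alpha<\alpha^*$, and Theorem 1 applies.

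**Two facts for the converses.** If $\alpha>\alpha^*$, then
$$
\mathbb P(\tau\ge t)\ge t^{-\alpha}\quad\text{for arbitrarily large } t. \tag{13}
$$
Call a finite set $A$ *seeded* if each of its workers has a job of duration at least $t$ in the first $\lfloor t/\lambda\rfloor$ iterations. After those iterations, $S\ge t$ on $A$. For fixed $\lambda>0$, $\alpha>1$ and $|A|$, and for large $t$ satisfying (13),
$$
\mathbb P(A\text{ is seeded})\ge c\,t^{-(\alpha-1)|A|}. \tag{14}
$$
This follows from $1-(1-p)^R\ge\frac12\min\{1,Rp\}$.

**Necessity in (b).** Suppose $\alpha^*\le1$. By monotonicity, it suffices to treat $b=q-1$.

For a finite set $A\subset\mathbb Z^d$ and $1\le i\le q$, the *$i$-system on $A$* is recursion (2) on $A$ with $i-1$ backup workers, using only edges in the directions $\pm u_1,\dots,\pm u_i$. We prove the following statement by induction on $i$.

> $(\mathrm H_i)$ For every $\lambda>0$ there are a finite nonempty set $A$ and an integer $m\ge1$ such that the $i$-system on $A$ satisfies $\mathbb P(\min_{v\in A}S_v(m)\ge\lambda m)\ge1/2$.

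Every finite subgraph of $\mathbb L$ embeds in $G_n$ for large $n$. So $(\mathrm H_q)$ and Lemma 2 imply $\Lambda(G_n)\to\infty$.

Fix $\lambda$. If $i\ge2$, take $A$ and $m$ from $(\mathrm H_{i-1})$. If $i=1$, take $A=\{0\}$ and $m=1$. Let $t\to\infty$ along values satisfying (13) with $\alpha=1+1/(4|A|)$. Put $R=\lfloor\sqrt t\rfloor$, and run the $i$-system on the union of the *slices*
$$
A_z=A+zu_i,\qquad 0\le z\le R.
$$

Each slice meets at most $|A|^2$ slices, so we can select at least $R/|A|^2$ disjoint ones. By (14), each is seeded with probability at least $ct^{-1/4}$, independently. With probability tending to one, some slice $A_{z_0}$ is therefore seeded.

Divide the subsequent iterations into *stages* of length $m'=m\lceil t^{1/4}\rceil$. Put $h=\lambda m'/4$, and consider the first $R+\lceil t/h\rceil$ stages. For $i\ge2$, call a stage *good* for $A_z$ if the $(i-1)$-system on $A_z$, started from zero and driven by that stage's times, ends with minimum at least $h$. For $i=1$, call every stage good. By Lemma 2 and a union bound over polynomially many pairs, all these stages are good for all slices with probability tending to one.

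We need the following comparison.

> Let $|z-z'|=1$. If a good stage for $A_z$ starts with $S\ge a$ on $A_z$ and $S\ge a'$ on $A_{z'}$, then it ends with $S\ge\min\{a+h,a'\}$ on $A_z$.

For $i=1$ this is immediate, as there are no backup workers. For $i\ge2$, let $(\tilde T,\tilde S)$ be the $(i-1)$-system on $A_z$ started from the constant $a$. We show that $S\ge\min\{\tilde S,a'\}$ on $A_z$ throughout the stage.

If this holds after one iteration, then $T\ge\min\{\tilde T,a'\}$ on $A_z$ in the next. This settles the case $\tilde S_v=\tilde T_v$. Otherwise $v$ has $i-1$ neighbors in $A_z$, in directions among $\pm u_1,\dots,\pm u_{i-1}$, at which $T\ge\min\{\tilde S_v,a'\}$. It also has a further neighbor in $A_{z'}$, in direction $u_i$ or $-u_i$, at which $T\ge a'$. These $i$ distinct neighbors force $S_v\ge\min\{\tilde S_v,a'\}$. This proves the comparison, whether or not the slices overlap.

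We have $S\ge t$ on $A_{z_0}$ throughout the stages. By the comparison and induction on $\nu$, after $\nu$ stages,
$$
S\ge\min\{t,\ (\nu+1-|z-z_0|)h\}\quad\text{on }A_z,\qquad z\ne z_0 .
$$
After $R+\lceil t/h\rceil$ stages, $S\ge t$ on every slice. For large $t$, the total number of iterations is at most
$$
\frac t\lambda+(R+1)m'+\frac{4t}\lambda\le\frac{6t}\lambda,
$$
because $(R+1)m'=O(t^{3/4})$. This proves $(\mathrm H_i)$ with $\lambda/6$ in place of $\lambda$. Since $\lambda$ was arbitrary, the induction is complete.

**Necessity in (c).** Let $A$ have size $\gamma$ and infinite closure. Each application of $\Phi$ adds a vertex, so $|\Phi^R(A)|\ge R$.

If $[A]=\mathbb Z^d$, then some $\Phi^m(A)$ contains all translates of $A$ by signed unit coordinate vectors. It follows that $\Phi^{mR}(A)\supseteq A+z$ whenever $\|z\|_1\le R$. We thus have $|\Phi^R(A)|\ge cR^{d'}$, with $d'=1$ in general and $d'=d$ if $[A]=\mathbb Z^d$.

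Suppose $\alpha^*<1+d'/\gamma$, and choose $\alpha$ with $\max\{1,\alpha^*\}<\alpha<1+d'/\gamma$. Fix $\lambda$, take a large $t$ satisfying (13), and put $R=\lfloor t/\lambda\rfloor$. Choose $n=O(R)$ so that $\Phi^R(A)$ embeds in $G_n$.

If $z+A$ is seeded, then (3) gives $S(2R)\ge t$ on $z+\Phi^R(A)$. A given worker $v$ lies in $z+\Phi^R(A)$ for at least $cR^{d'}$ values of $z$. We can select a fraction at least $1/\gamma^2$ of these for which the sets $z+A$ are disjoint. By (14),
$$
\mathbb P\big(S_v(2R)<t\big)\le\exp\big(-c\,t^{\,d'-(\alpha-1)\gamma}\big).
$$
The power of $t$ is positive, and there are only $O(t^d)$ workers. So $\min_vS_v(2R)\ge t\ge\lambda R$ with probability at least $1/2$ when $t$ is large. Lemma 2 gives $\Lambda(G_n)\ge\lambda/8$, and $\lambda$ was arbitrary. $\blacksquare$

### A.5 Proofs of Corollaries

We use two published facts about a random $\Delta$-regular graph with $\Delta\ge3$ fixed. Each holds with probability tending to one.

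- For some $\epsilon=\epsilon(\Delta)>0$, every set $Y$ of at most $\epsilon N$ vertices spans at most $3|Y|/2$ edges [22, Section 4.6].
- The second adjacency eigenvalue is at most $2\sqrt{\Delta-1}+o(1)$ [23]. Consequently the edge expansion is at least $\Delta/2-\sqrt{\Delta-1}-o(1)$, and the diameter is $O(\log N)$ [22].

**Proof of Corollary 1.** For part 1, it suffices to take $b=1$. Build $[A]$ by adding one vertex at a time, each with at least two neighbors already present. If $|[A]|>4|A|$, some intermediate set $Y$ has $4|A|+1$ vertices and spans at least $2(3|A|+1)>3|Y|/2$ edges. Then $5|A|\ge|Y|>\epsilon N$. Hence $\chi\le\max\{4,5/\epsilon\}$, and Theorem 2 applies.

For part 2, consider $\operatorname{diam}(G)$ consecutive iterations. Over them, $\min_vS_v$ increases by at least the duration of the longest job in the first one. This gives the bound on $\Lambda(G)$.

If $\Lambda$ stays bounded, then $\mathbb E\max_v\tau_v(1)\le C\log N$. Markov's inequality and independence give $\mathbb P(\tau>2C\log N)\le(\log2)/N$ for all large even $N$. So $\tau$ has an exponential tail. $\blacksquare$

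**Proof of Corollary 2.** For $\Delta\ge50$, the edge expansion is at least $15$ with probability tending to one. Combine Theorem 3 with Corollary 1. $\blacksquare$

**Proof of Corollary 3.** We compute $\gamma$ and apply Theorem 4. Always $\gamma\ge b+1$, and for $b=0$ a single vertex fills the lattice.

On the standard lattice, $q=d$. A vertex outside a box has at most one neighbor in it. Boxes are therefore closed for $b\ge1$, and $\gamma=\infty$.

On the ring with $b<q$, any $b+1$ consecutive vertices fill $\mathbb Z$.

On the eight-neighbor lattice, $q=4$. For $b=1$, two horizontally adjacent vertices generate a $2\times2$ square. For $b=2$, three consecutive vertices in a row generate a $3\times3$ square. In both cases, a rectangle with sides at least $b+1$ generates a full new row or column along each side, and so fills the plane. For $b=3$, rectangles are closed, so $\gamma=\infty$. $\blacksquare$

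### A.6 Auxiliary Lemmas

**Lemma 1.** *Suppose that each of $X_1,\dots,X_m$ is a sum of independent indicators and has mean at most $a$. Then $\mathbb E\max_iX_i\le\log m+2a$. The variables $X_i$ need not be independent of one another.*

*Proof.* We have $\mathbb Ee^{X_i}\le e^{(e-1)a}$. Jensen's inequality gives $\exp(\mathbb E\max_iX_i)\le me^{2a}$. $\blacksquare$

**Lemma 2.** *Let the times be i.i.d. Suppose that recursion (2) on a finite graph $H$ satisfies $\mathbb P(\min_vS_v(m)\ge\lambda m)\ge1/2$. Then, for every integer $r\ge1$,*
$$
\mathbb P\big(\min_vS_v(rm)<\lambda rm/4\big)\le e^{-r/8}.
$$
*Moreover, with the same $b$, every finite vertex-transitive graph $G$ containing $H$ has $\Lambda(G)\ge\lambda/4$.*

*Proof.* After every $m$ iterations, lower all departure times to their minimum. By monotonicity, $\min_vS_v(rm)$ is at least a sum of $r$ independent copies of $\min_vS_v(m)$. Hoeffding's inequality, applied to the number of copies that reach $\lambda m$, gives the first claim. The second follows from monotonicity in the edge set, because $\mathbb ES_v(K)$ is the same at all vertices of $G$. $\blacksquare$

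**Lemma 3.** *In the setting of Section 4, for each integer $s<\gamma$ there is a $\rho$ such that, in every $G_n$, sets of at most $s$ vertices have closures of size at most $\rho$.*

*Proof.* Let $f(s)$ be the supremum of $|[A]|$ in $\mathbb L$ over $|A|\le s$. We show that it is finite by induction, starting from $f(0)=0$.

If $A$ splits into two nonempty parts at distance greater than $2f(s-1)+2$, their closures are at distance at least $3$. The union of these closures is then closed, and $|[A]|\le2f(s-1)$. Up to translation, only finitely many sets of size at most $s$ admit no such split. Each has finite closure because $s<\gamma$.

Now let $A\subseteq G_n$ with $1\le|A|\le s$. In each coordinate, $A$ leaves a cyclic gap of length at least $n/s$. After a translation, $A$ therefore lies in $\{0,\dots,n-1\}^d$ at coordinate distance at least $n/(2s)-1$ from the boundary. Its closure in $\mathbb L$ stays within graph distance $f(s)$ of $A$, so for large $n$ it coincides with its closure in $G_n$. The finitely many remaining values of $n$ are covered by increasing $\rho$. $\blacksquare$
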